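# The Sample Complexity of Proxy Causal Learning in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations Proxy Causal Learning (PCL) needs when the treatment, the hidden confounder and the proxies have growing dimension. To each design we attach a number $D$, the *proxy divergence*, defined by complex interpolation between the bias and the variance of a weighting estimator. It is additive over independent coordinates. In such designs, with an outcome that may depend on all coordinates jointly, the minimax risk for the dose-response drops from 1 to 0 as the log sample size crosses $D$. For Gaussian designs, $D$ has a closed form.

When the confounder is observed, $D$ is the Kullback–Leibler threshold of importance sampling, and density ratio weights attain it. With proxies this fails: the exact treatment bridge can need exponentially more data than necessary, even in a doubly robust estimator that is given both true bridges. A signed weight defined by a one-dimensional integral attains the threshold. Finally, for the Gaussian kernel with median-heuristic bandwidth, we compute the limiting minimax risk at polynomial sample sizes. It is positive and does not depend on the quality of the proxies.

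## 1 Introduction and related works

PCL estimates the effect of a treatment $A$ on an outcome $Y$ when a confounder $U$ is seen only through a treatment proxy $Z$ and an outcome proxy $W$. The effect is identified by an outcome bridge function [2], which can be learned with kernels [5], or by a treatment bridge function [3, 4], which reproduces a density ratio. Bozkurt et al. [6] learn the treatment bridge without estimating that ratio. Bozkurt et al. [1] combine both bridges into doubly robust (DR) estimators aimed at high-dimensional treatments.

The guarantees of [1] hold in fixed dimension. Its authors point to the polynomial approximation barrier for kernel regression [11], and leave open what happens when the dimension grows with the sample size $t$. They also observe that the better method depends on which proxy is more informative. Subsequent work gives neural estimators [7], confidence bands [8] and inference with weak proxies [10], and rates under source conditions are known [9]. To our knowledge, the sample size that PCL requires as the dimension grows has not been determined.

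With observed confounders, much more is known. Overlap deteriorates with dimension [13], and Chatterjee and Diaconis [15] show that importance sampling needs about $e^{\mathrm{KL}}$ observations. Minimax theory exists for many treatment levels [14] and for extrapolation beyond overlap [26]. In regression, polynomial sample sizes produce a staircase of risks [12, 25].

Our tools have several precedents. The reduction of a minimax risk to a modulus of continuity is due to Donoho [16]; see also [17]. The three-lines theorem was used to bound such a modulus in population recovery [18]. Complex interpolation norms underlie the sandwiched Rényi divergence [20], and recent work uses their multiplicativity to study $K$-functionals of tensor powers [21]; see also [22].

Our contributions are:

- (i) We define the proxy divergence $D$, prove that it is additive, and show that $e^D$ is the sharp sample size threshold. We also find the exact error exponent above the threshold.
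- (ii) We give an estimator that attains the threshold. For finite alphabets it does so uniformly over treatments and with an estimated design.
- (iii) We compute $D$ for Gaussian designs, and prove that exact bridge weighting is exponentially suboptimal there and in a broad class of finite designs.
- (iv) We find the limiting minimax risk in the polynomial regime raised in [1].

Section (2) defines the models and the divergence, and Section (3) gives the estimator. Section (4) states the main results, Section (5) evaluates them in an example, and Section (6) discusses limitations. Proofs are in the Supplementary Material (S.M.).

## 2 Problem setting and the proxy divergence

We observe $t$ independent copies of $(Y,Z,W,A)$. All variables take values in standard Borel spaces. Fix a treatment value $a$, a separable real Hilbert space $H$, and a measurable feature map $\phi$ into $H$ with $\|\phi(a')\|\le 1=\|\phi(a)\|$ for all $a'$.

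**Assumption 2.1.**

- (i) $W\perp(Z,A)\mid U$ and $Y\perp Z\mid(U,W,A)$.
- (ii) $|Y|\le1$. The mean outcome of a unit $(U,W)$ under treatment $a'$ is $\langle m(U,W),\phi(a')\rangle$, where $\|m\|\le1$. In particular, $\mathbb E[Y\mid U,W,A]=\langle m(U,W),\phi(A)\rangle$.

For continuous treatments, $H$ is a reproducing kernel Hilbert space (RKHS), as in [1]. For *discrete treatments* we take $H=\mathbb R$ and $\phi(a')=\mathbf 1[a'=a]$, and impose (ii) only at the level $a$. No smoothness in $(U,W)$ is assumed.

**Definition 2.2.** For a known $b\ge0$ with $\mathbb E\,b(A)=1$, the target is
$$\theta=\mathbb E\big[b(A)\langle m(U,W),\phi(a)\rangle\big].$$

The choice $b\equiv1$ gives the dose-response $\theta_{\rm ATE}(a)$. The choice $b\propto\mathbf 1[A=a']$ gives the conditional dose-response of [3, 6].

### 2.1 Two models

**Model I (unspecified confounder).** The law of $(Z,W,A)$ is fixed. The confounder is any variable, of any dimension, such that Assumption (2.1) holds and some bounded $H$-valued function $h$ satisfies $\mathbb E[h(W)\mid U]=\mathbb E[m(U,W)\mid U]$. This is the latent outcome bridge condition of [23]. The bound on $h$ may be arbitrarily large.

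**Model II (specified confounder).** The law of $(U,Z,W,A)$ is fixed and $m$ is arbitrary. We put $h=m$.

We call the fixed law the *design*. The minimax risk over the model is $\mathcal R_t=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta|$, which is at most 1. The following notation treats both models at once.

| | regressors $V$ | argument $X$ of $h$ | conditioning variable $S$ |
|---|---|---|---|
| Model I | $(Z,A)$ | $W$ | $(Z,A)$ |
| Model II | $(Z,W,A)$ | $(U,W)$ | $(U,W)$ |

In both cases $V\perp X\mid S$. Write $h(x,a')=\langle h(x),\phi(a')\rangle$. We complexify $H$ and extend $\langle\cdot,\cdot\rangle$ bilinearly. For bounded measurable $h$, define
$$Th=\mathbb E[h(X,A)\mid V],\qquad \Theta(h)=\mathbb E[b(A)h(X,a)],$$
$$|h|_0=\operatorname{ess\,sup}\big\|\mathbb E[h(X)\mid S]\big\|,\qquad |h|_1=\|Th\|_{L^2}\le|h|_0 .$$
By the tower property, every member of either model satisfies
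$$|h|_0\le1,\qquad \mathbb E[Y\mid V]=Th,\qquad\theta=\Theta(h).\tag{1}$$

### 2.2 The proxy divergence

A weight $\varphi\in L^2(P_V)$ defines the functional $L_\varphi(h)=\mathbb E[\varphi\,Th]$. By (1), this is the mean of $\varphi(V)Y$. We call a real weight an *exact bridge* if $L_\varphi=\Theta$. For discrete treatments, the treatment bridge of [1] multiplied by $\mathbf 1[A=a]/p(a)$ is an exact bridge; in Model II this uses completeness of $W$. We do not assume that an exact bridge exists.

For a linear functional $x$ of $h$, put
$$\|x\|_0=\sup_{|h|_0\le1}|x(h)|,\qquad\|x\|_1=\sup_{|h|_1\le 1}|x(h)|=\min\{\|\varphi\|_{L^2}:L_\varphi=x\}.$$
The first norm measures bias and the second measures standard deviation. Taking $h\equiv\phi(a)$ shows that $\|\Theta\|_0=1$. Let $\mathcal E_1=\{L_\varphi\}$, a Hilbert space, and let $\mathcal E_0$ be its closure under $\|\cdot\|_0$.

A *family* is a bounded continuous map $\zeta\mapsto x(\zeta)$ from the strip $0\le\operatorname{Re}\zeta\le1$ to $\mathcal E_0$ that is analytic inside the strip, and is bounded and continuous into $\mathcal E_1$ on the line $\operatorname{Re}\zeta=1$. Its *size* is
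$$\max\Big\{\sup_y\|x(iy)\|_0,\ \sup_y\|x(1+iy)\|_1\Big\}.$$
For $0<\alpha<1$, let $\|x\|_\alpha$ be the infimum of the sizes of families that equal $x$ at $\zeta=\alpha$, and $\infty$ if there are none. This is the norm of Calderón's interpolation space $\mathcal E_\alpha=[\mathcal E_0,\mathcal E_1]_\alpha$ [19].

**Definition 2.3.** Put $\Lambda(\alpha)=\log\|\Theta\|_\alpha$ and $\Lambda(0)=0$. The *proxy divergence* is
$$D=\lim_{\alpha\downarrow0}\frac{2\Lambda(\alpha)}{\alpha}\in[0,\infty].$$

The ratio is nondecreasing in $\alpha$ by Lemma (A.1), so the limit exists. In Model I, $D$ depends only on the observable law of $(Z,W,A)$.

As an example, take Model II with $Z=U$ finite, a discrete treatment, $p(a\mid U)>0$ and $b\equiv1$. Then $\mathcal E_\alpha$ is an $L^r$ space with $1/r=1-\alpha/2$, and $2\Lambda(\alpha)/\alpha$ is a Rényi divergence of order $r$. Its limit $D=\mathbb E\log(1/p(a\mid U))$ is the threshold of [15].

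We say that a problem consists of $d$ *independent blocks* if the design is a product of $d$ designs, $\phi=\bigotimes_j\phi_j$ and $b=\prod_jb_j$. The function $m$ need not factorize. In Model I, the confounder need not factorize either.

**Theorem 2.4 (Additivity).** For independent blocks with every $\Lambda_j(\alpha)$ finite, $\Lambda(\alpha)=\sum_j\Lambda_j(\alpha)$. Hence $D=\sum_jD_j$ whenever every $D_j$ is finite.

## 3 A density ratio-free weighting method

The estimator averages product weights along the line $\operatorname{Re}\zeta=1$. A general design is the case $d=1$.

**Algorithm 1.** *Input:* the samples $(Y_i,V_i)_{i\le t}$, the design, and $\alpha\in(0,1)$.

1. For each block $j$, choose a family $x_j$ of size $M_j$ with $x_j(\alpha)=\Theta_j$. Let $\varphi_{j,y}$ be the weight of least norm that represents $x_j(1+iy)$.
2. Form the weight
$$\hat\varphi(v)=\operatorname{Re}\int_{\mathbb R}t^{(1-\alpha+iy)/2}\prod_{j=1}^d\varphi_{j,y}(v_j)\,\frac{\sin\pi\alpha}{2(\cosh\pi y+\cos\pi\alpha)}\,dy .$$
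3. Return $\hat\theta=t^{-1}\sum_i\hat\varphi(V_i)Y_i$.

Step 1 is a convex problem on a single block, and S.M. (C.3) solves it explicitly for Gaussian designs. To state the guarantees, define the modulus
$$K(\delta)=\sup\{|\Theta(h)|:|h|_0\le1,\ |h|_1\le\delta\}.$$

**Theorem 3.1 (Finite-sample bounds).** The following hold for every design, in both models.

- (a) $\tfrac16K(t^{-1/2})\le\mathcal R_t\le K(t^{-1/2})$.
- (b) Algorithm (1) has risk at most $t^{-\alpha/2}\prod_jM_j$. Hence $\mathcal R_t\le t^{-\alpha/2}e^{\Lambda(\alpha)}$.
- (c) If $0<\alpha<1/2$, $\Lambda(2\alpha)<\infty$ and $0<\delta\le1$, then
$$\mathcal R_t\ge\big(1-\sqrt{2t}\,\delta\big)\frac{\big(e^{\Lambda(\alpha)}-2\delta^{-\alpha}\big)_+^2}{e^{\Lambda(2\alpha)}+2\delta^{-2\alpha}} .$$
- (d) $D<\infty$ if and only if $\mathcal R_t=O(t^{-\epsilon})$ for some $\epsilon>0$.

Part (a) is the classical reduction of [16, 17]. Part (c) is a Paley–Zygmund inequality for interpolation norms, and it produces the sharp threshold.

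**Remark 3.2.** Any pilot $\tilde h(W,A)$ gives the DR version $\Theta(\tilde h)+t^{-1}\sum_i\hat\varphi(V_i)\{Y_i-\tilde h(W_i,A_i)\}$. Its bias is at most the product $\|\Theta-L_{\hat\varphi}\|_0\,|h-\tilde h|_0$.

## 4 Consistency results

A sequence of problems has a *cutoff at $D$* if
$$\mathcal R_t\to1\ \text{ when }\limsup\frac{\log t}{D}<1,\qquad\mathcal R_t\to0\ \text{ when }\liminf\frac{\log t}{D}>1 .$$
Below a cutoff, no estimator improves asymptotically on the constant 0.

**Theorem 4.1 (Sample complexity).** In either model, let $d\to\infty$ independent blocks be chosen from a finite list of problems, each with $0<D_j<\infty$.

- (i) There is a cutoff at $D=\sum_{j\le d}D_j$. Algorithm (1) attains it with $\alpha=d^{-1/2}$ and $M_j\le e^{\Lambda_j(\alpha)+1/d}$.
- (ii) If the blocks are identical and $t=\lceil e^{Rd}\rceil$ with $R>0$, then
$$\lim_{d\to\infty}\frac1d\log\mathcal R_t=\inf_{0\le\alpha<1}\Big\{\Lambda_1(\alpha)-\frac{\alpha R}2\Big\}.$$

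By Theorem (3.1d), finiteness of $D_j$ asks only that a single block be learnable at some polynomial rate. The next result concerns uniform consistency, which is the guarantee sought in [1], and uses an estimated design.

**Theorem 4.2 (Uniform consistency with an estimated design).** Let the treatment be discrete, with Assumption (2.1) at every level, and let $b\equiv1$. Let the blocks share a strictly positive design $P$ on finite alphabets, for which $T$ is injective at each level $a_1\in\mathcal A$. Put $\bar D=\max_{a_1}D_1(a_1)$. Suppose that $\hat P$ is independent of the sample and $\|\hat P-P\|=o_p(1/d)$.

If $\liminf d^{-1}\log t>\bar D$, an estimator that uses only $\hat P$ and the sample satisfies
$$\sup_{a\in\mathcal A^d}|\hat\theta_{\rm ATE}(a)-\theta_{\rm ATE}(a)|\to0$$
in probability, uniformly over the model. If $\limsup d^{-1}\log t<\bar D$, no estimator does so, even when $P$ is known.

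In Model I, the empirical law of the blocks in $d^2$ held-out observations is a valid $\hat P$, so nothing about $U$ need be known. In Model II, a root-$n$ consistent latent class estimator suffices, up to relabeling of $U$; see [24] for identification of such designs.

We next compute $D$ without assuming independent blocks. Take Model II with a binary treatment, $p=P(A=1)$, and target $\mathbb E[Y(1)\mid A=0]$. Given $A=1$, let $(U,W)$ and $(Z,W)$ be jointly Gaussian, each with nonsingular covariance. Assume that all $\dim(U,W)$ canonical correlations $\rho_j$ are positive. Let the law of $(U,W)$ given $A=0$ be a translate of its law given $A=1$, by a vector with canonical coordinates $\mu_j$.

**Theorem 4.3 (Gaussian designs).** Define $\tau_j\ge0$ by $\cosh\tau_j=\rho_j^{-2}$. Then
$$\Lambda(\alpha)=\frac\alpha2\log\frac1p+\sum_j\frac{\mu_j^2}{2}\,\frac{\cosh\tau_j\,\sinh(\alpha\tau_j/2)}{\sinh((1-\alpha/2)\tau_j)},$$
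$$D=\log\frac1p+\sum_j\frac{\mu_j^2}{2}\,\tau_j\coth\tau_j ,$$
with terms at $\tau_j=0$ read as limits. There is a cutoff at $D$ along any sequence with $D/(1+\max_j\tau_j)\to\infty$.

A weak direction therefore costs a factor of about $\log(2/\rho_j^2)$ in the exponent. Inverting the conditional expectation exactly costs $1/\rho_j^2$. The next theorem shows that such a gap is typical in finite designs as well.

**Theorem 4.4 (Exact bridges are suboptimal).** Let the blocks be identical and finite, the treatment discrete, and $b\equiv1$. Let $\varphi_0$ be an exact bridge for one block that vanishes off $\{A=a\}$. Put $t=\lceil e^{Rd}\rceil$ and
$$D_{\rm br}=\inf_{1<r\le2}\frac{\log\mathbb E|\varphi_0|^r}{r-1}.$$

- (i) If $R>D_{\rm br}$, weighting by $\prod_j\varphi_0(V_j)$ is consistent. If $R<D_{\rm br}$, the DR estimator built from this weight and the *true* outcome bridge has worst-case risk at least $1/3$ for large $d$.
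- (ii) We have $D_1<D_{\rm br}$ if $\varphi_0$ takes a negative value. The same holds if, given some value of $S$, it takes two distinct positive values with positive probability.

In Model II with a strictly positive design, (ii) covers every treatment bridge $\varphi_0(Z,A)$ that takes two distinct nonzero values.

Theorem (4.1) keeps the kernel fixed in each coordinate. The median heuristic used in [1] instead makes the squared bandwidth proportional to $d$, which changes the answer.

**Theorem 4.5 (The polynomial regime).** Take Model II with $b\equiv1$ and $d$ independent copies of one block design. Suppose that:

- $U_j$ takes finitely many values;
- $A_j\in[-1,1]$ has at least three support points given each value of $U_j$;
- $Z_j$ is complete for $U_j$ given $A_j$.

Let $H$ be the RKHS of $\exp(-\|a-a'\|^2/(2\sigma^2d))$ on $\mathbb R^d$. Let $a\in[-1,1]^d$ satisfy
$$\frac{\mathbb E\|a-\mathbb E[A\mid U]\|^2}{\sigma^2d}\to\nu>0 .$$
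If $d^\ell\ll t\ll d^{\ell+1}$ for an integer $\ell\ge0$, then
$$\mathcal R_t\to\sqrt{P(\mathrm{Poisson}(\nu)>\ell)} .$$
The limit is the same if $U$ is observed.

Thus, over this RKHS ball, the polynomial barrier binds every estimator. Confounding affects the limit through $\nu$, but the noise in the proxies does not affect it.

## 5 Numerical illustration

Fix $p$. Let $U\mid A=1\sim N(0,I_d)$ and $U\mid A=0\sim N(\mu,I_d)$. Let $Z$ and $W$ equal $U$ plus independent Gaussian noise with covariances $\sigma_Z^2I_d$ and $\sigma_W^2I_d$. Define the reliabilities $\kappa_Z=1/(1+\sigma_Z^2)$ and $\kappa_W=1/(1+\sigma_W^2)$. Positivity and both completeness assumptions of [1] hold.

Let $D_0=\|\mu\|^2/2\to\infty$. With $U$ observed, the threshold for $\log t$ is $D_0$. With proxies, S.M. (C.6) shows that the optimal threshold is
$$D_0\big[\kappa_W+(1-\kappa_W)\,\tau\coth\tau\big],\qquad\cosh\tau=\frac{1-\kappa_Z\kappa_W}{\kappa_Z(1-\kappa_W)},\tag{2}$$
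while the exact treatment bridge needs $D_0/\kappa_Z$. The table evaluates these formulas in units of $D_0$; it is not a simulation.

| $\kappa_Z$ | $\kappa_W$ | optimal | exact bridge |
|---|---|---|---|
| 0.9 | 0.1 | 1.07 | 1.11 |
| 0.5 | 0.5 | 1.43 | 2 |
| 0.1 | 0.1 | 2.89 | 10 |
| 0.1 | 0.5 | 2.32 | 10 |
| 0.1 | 0.9 | 1.42 | 10 |

If an observed confounder would require $N$ samples, the last row requires about $N^{1.42}$, whereas the exact bridge requires $N^{10}$. The factor in (2) tends to 1 when *either* reliability tends to 1. This quantifies the complementary roles of the two proxies that motivated [1].

## 6 Discussion and conclusion

The proxy divergence plays the role in PCL that the Kullback–Leibler divergence plays in importance sampling. Our results give a statistical reason to avoid density ratios: a weight that reproduces the ratio exactly can be exponentially less efficient than one that does not.

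The results have three limitations. First, Theorem (3.1) holds for all designs, but we prove the cutoff only for independent blocks and Gaussian designs. Second, Theorems (4.3) and (4.5) treat the design as known. Third, the least favorable confounder in Model I need not satisfy completeness; lower bounds under completeness are supplied by Model II.

# Supplementary Material

Section (A) proves additivity, Section (B) the finite-sample bounds, and Section (C) the results of Sections (4) and (5).

## A Interpolation norms and additivity

### A.1 Background

We use three facts from [19]. That book requires families to vanish at infinity. Multiplying by $e^{\epsilon(\zeta-\alpha)^2}$ shows that this gives the same norm.

- **(F1)** $\mathcal E_1$ is dense in $\mathcal E_\alpha$ (Theorem 4.2.2). Also, directly from the definition, $\|x\|_0\le\|x\|_\alpha\le\|x\|_0^{1-\alpha}\|x\|_1^\alpha$.
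- **(F2)** A linear or bilinear map that is contractive at both endpoints is contractive between the interpolation spaces (Theorems 4.1.2 and 4.4.1). Moreover $[L^1,L^2]_\alpha=L^r$ with $1/r=1-\alpha/2$ (Theorem 5.1.1).
- **(F3)** Since $\mathcal E_1$ is reflexive and dense in $\mathcal E_0$, the dual of $\mathcal E_\alpha$ is $[\mathcal E_0^*,\mathcal E_1^*]_\alpha$, with equal norms (Corollary 4.5.2).

We identify $\mathcal E_1^*$ with the $L^2$ closure of the range of $T$, through the pairing $\langle g,L_\varphi\rangle=\mathbb E[g\varphi]$. Then $\mathcal E_0^*\subset\mathcal E_1^*$. By the bipolar theorem,
$$\text{the unit ball of }\mathcal E_0^*\text{ is the }L^2\text{ closure of }\{Th:|h|_0\le1\}.\tag{3}$$

**Lemma A.1.** Let $0<\alpha<\alpha'\le1$, and let $\omega$ be the harmonic measure of the strip $0<\operatorname{Re}\zeta<\alpha'$ at $\alpha$. Let $x(\zeta)\in\mathcal E_1$ be bounded and continuous on the closed strip and analytic inside. Then
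$$\log\|x(\alpha)\|_\alpha\le\int\log\|x(\zeta)\|_{\operatorname{Re}\zeta}\,\omega(d\zeta).$$
Consequently, $\|x\|_\alpha\le\|x\|_0^{1-\alpha/\alpha'}\|x\|_{\alpha'}^{\alpha/\alpha'}$ for all $x\in\mathcal E_{\alpha'}$.

*Proof.* By (F3), there is a family $g$ of size at most 1 for the dual couple with $|\langle g(\alpha),x(\alpha)\rangle|\ge(1-\epsilon)\|x(\alpha)\|_\alpha$. Vertical translates of $g$ are again families, so $|\langle g(\zeta),x(\zeta)\rangle|\le\|x(\zeta)\|_{\operatorname{Re}\zeta}$ throughout the strip. The function $\langle g(\zeta),x(\zeta)\rangle$ is bounded and analytic, so its log modulus at $\alpha$ is at most its $\omega$-average. Let $\epsilon\to0$.

The second claim follows by taking $x(\zeta)$ constant and then using the density in (F1). ∎

### A.2 Proof of Theorem (2.4)

It suffices to treat two blocks. For an integrable $H$-valued function $F(V)$, write $L^F(h)=\mathbb E\langle F(V),h(X)\rangle$. Both $L_\varphi$ and $\Theta$ have this form, with $F=\varphi\,\phi(A)$ and $F=b(A)\phi(a)$ respectively. We claim that
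$$\|L^{F_1\otimes F_2}\|_0\le\|L^{F_1}\|_0\,\|L^{F_2}\|_0.\tag{4}$$

Let $|h|_0\le1$, and define $h'(x_2)=\mathbb E\langle F_1(V_1),h(X_1,x_2)\rangle_{H_1}\in H_2$. Then $L^{F_1\otimes F_2}(h)=L^{F_2}(h')$. For a unit vector $e\in H_2$, put
$$h_{s,e}(x_1)=\big\langle e,\mathbb E[h(x_1,X_2)\mid S_2=s]\big\rangle_{H_2}\in H_1 .$$
By independence and Fubini's theorem, for almost every $s$ we have $|h_{s,e}|_0\le1$ for all $e$. Also
$$\langle e,\mathbb E[h'(X_2)\mid S_2=s]\rangle=L^{F_1}(h_{s,e}).$$
Hence $|h'|_0\le\|L^{F_1}\|_0$, which proves (4).

By (4), the product $L_{\varphi_1}\otimes L_{\varphi_2}=L_{\varphi_1\otimes\varphi_2}$ is well defined and extends to a contraction for $\|\cdot\|_0$. The extension sends $(\Theta_1,\Theta_2)$ to $\Theta$, again by (4). The product is clearly contractive for $\|\cdot\|_1$. By (F2),
$$\|x_1\otimes x_2\|_\alpha\le\|x_1\|_\alpha\|x_2\|_\alpha .$$

For the reverse inequality, note that $T(h_1\otimes h_2)=Th_1\otimes Th_2$ and $|h_1\otimes h_2|_0=|h_1|_0|h_2|_0$. By (3), the map $(g_1,g_2)\mapsto g_1\otimes g_2$ is contractive at both endpoints of the dual couples. By (F2) and (F3), it is contractive for the duals of the spaces $\mathcal E_\alpha$.

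For $x_1,x_2$ in the respective spaces $\mathcal E_1$, we have $\langle g_1\otimes g_2,x_1\otimes x_2\rangle=\langle g_1,x_1\rangle\langle g_2,x_2\rangle$. Taking suprema over $g_1$ and $g_2$ gives equality of the norms. Density extends the equality to $\mathcal E_\alpha$. ∎

## B Finite-sample bounds

We first record the duality
$$K(\delta)=\min_\varphi\big\{\|\Theta-L_\varphi\|_0+\delta\|\varphi\|_{L^2}\big\}.\tag{5}$$
The inequality "$\le$" is immediate. For the converse, view $\Theta$ as a functional on the pairs $(h,Th)$, inside the space of pairs $(h,g)$ with seminorm $\max\{|h|_0,\|g\|_{L^2}/\delta\}$. Its norm there is $K(\delta)$. A Hahn–Banach extension splits it as $x+L_\varphi$ with $\|x\|_0+\delta\|\varphi\|_{L^2}=K(\delta)$.

Rotating the phase of $h$ and taking real parts shows that real $h$ suffice in the definition of $K$. Scaling $h$ gives $K(c\delta)\ge cK(\delta)$ for $c\le1$. Also $K(1)=1$.

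**Lemma B.1.** If $K(\delta)\le M\delta^s$ for all $\delta\le1$, where $0<s\le1$, then $\|\Theta\|_\alpha\le C_{\alpha,s}M$ for every $\alpha<s$.

*Proof.* Let $y_n=L_{\varphi_n}$ attain (5) at $\delta=2^{-n}$. Put $u_0=y_0$ and $u_n=y_n-y_{n-1}$. Then $\Theta=\sum_nu_n$ in $\mathcal E_0$, with
$$\|u_n\|_0\le3M2^{-ns},\qquad\|u_n\|_1\le3M2^{n(1-s)} .$$
By (F1), $\|u_n\|_\alpha\le3M2^{-n(s-\alpha)}$, which is summable. ∎

**Proof of Theorem (3.1).**

*(a)* By (1), the estimator with weight $\operatorname{Re}\varphi$ has risk at most
$$\|\Theta-L_\varphi\|_0+t^{-1/2}\|\varphi\|_{L^2}.\tag{6}$$
With (5), this gives the upper bound.

For the lower bound, take a real $h$ with $|h|_0\le1$ and $|h|_1\le\delta$. Both $h$ and $-h$ arise from members of the model with $Y\in\{-1,1\}$ and $\mathbb E[Y\mid Z,W,A]=\pm Th$. In Model II, take $m=\pm h$. In Model I, take $U=(Z,A)$ and $m=\pm\mathbb E[h(W)\mid U]$.

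The two laws of one observation have Hellinger affinity $\mathbb E\sqrt{1-(Th)^2}\ge1-\delta^2$. The laws of the two samples are therefore within $\sqrt{2t}\,\delta$ in total variation. Le Cam's two-point bound gives
$$\mathcal R_t\ge(1-\sqrt{2t}\,\delta)K(\delta).\tag{7}$$
The choice $\delta=(8t)^{-1/2}$ completes (a).

*(b)* By (4), $x(\zeta)=\bigotimes_jx_j(\zeta)$ is a family of size at most $M=\prod_jM_j$ with $x(\alpha)=\Theta$. The harmonic measure of the unit strip at $\alpha$ has densities
$$\omega_0(y)=\frac{\sin\pi\alpha}{2(\cosh\pi y-\cos\pi\alpha)},\qquad\omega_1(y)=\frac{\sin\pi\alpha}{2(\cosh\pi y+\cos\pi\alpha)}$$
on the two boundary lines, with masses $1-\alpha$ and $\alpha$. Poisson's formula for $t^{(\zeta-\alpha)/2}x(\zeta)$ reads
$$\Theta=\int t^{(iy-\alpha)/2}x(iy)\,\omega_0(y)\,dy+\int t^{(1+iy-\alpha)/2}x(1+iy)\,\omega_1(y)\,dy .$$
The first term has $\|\cdot\|_0$-norm at most $(1-\alpha)t^{-\alpha/2}M$. The second term is $L_\varphi$, where $\varphi$ is the integral in Algorithm (1), and $\|\varphi\|_{L^2}\le\alpha t^{(1-\alpha)/2}M$. Now apply (6).

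*(c)* Let $\Theta=x_0+x_1$, with $x_1=L_\varphi$, attain (5). Then $\|x_0\|_0\le K(\delta)\le1$, so $\|x_1\|_0\le2$. Also $\|x_1\|_1\le1/\delta$. By (F1), $\|x_1\|_s\le2\delta^{-s}$ for all $s\in(0,1)$.

It follows that $\|x_0\|_{2\alpha}\le e^{\Lambda(2\alpha)}+2\delta^{-2\alpha}$. Lemma (A.1) now gives
$$e^{\Lambda(\alpha)}\le\|x_1\|_\alpha+\|x_0\|_\alpha\le2\delta^{-\alpha}+K(\delta)^{1/2}\big(e^{\Lambda(2\alpha)}+2\delta^{-2\alpha}\big)^{1/2}.$$
Solve for $K(\delta)$ and use (7).

*(d)* One direction follows from (b). The other follows from (a) and Lemma (B.1). ∎

**Remark B.2.** For strictly positive finite designs, the lower bounds in Model I persist if latent positivity is required. Let $U$ equal $V$ with probability $1-\epsilon$, and an independent copy of $V$ otherwise. Given $U=u$, draw $W$ from
$$\frac{p(\cdot\mid V=u)-\epsilon p_W}{1-\epsilon},$$
which is a probability law for small $\epsilon$. This preserves the design and gives $p(a\mid U)\ge\epsilon p(a)$. Take $m=\pm\frac{1-\epsilon}{1+\epsilon}\mathbb E[h(W)\mid U]$, which has norm at most 1. As $\epsilon\to0$, the targets and the observed laws converge to those used for (7).

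## C Consistency results

**Lemma C.1.** If $D\to\infty$ and $\Lambda(2\lambda/D)\to\lambda$ for every $\lambda>0$, then there is a cutoff at $D$.

*Proof.* Put $\alpha=2\lambda/D$. If $\log t\ge\gamma D$ with $\gamma>1$, Theorem (3.1b) gives $\limsup\mathcal R_t\le e^{-(\gamma-1)\lambda}$.

If $\limsup(\log t)/D<\gamma<1$, put $\delta=e^{-\gamma D/2}$. Then $\sqrt{t}\,\delta\to0$, and Theorem (3.1c) gives
$$\liminf\mathcal R_t\ge\frac{(e^\lambda-2e^{\gamma\lambda})_+^2}{e^{2\lambda}+2e^{2\gamma\lambda}} .$$
In both cases let $\lambda\to\infty$. ∎

### C.1 Proof of Theorem (4.1)

*(i)* The list is finite, so Theorem (2.4) gives $\Lambda(\alpha)=\frac{\alpha D}2(1+o(1))$ as $\alpha\to0$, uniformly in $d$. Also $D\asymp d$. Hence Lemma (C.1) applies. If $\log t\ge\gamma D$ with $\gamma>1$, Theorem (3.1b) with $\alpha=d^{-1/2}$ gives risk at most $e^{1-c\sqrt d}$ for some $c>0$ and large $d$.

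*(ii)* The upper bound follows from Theorems (2.4) and (3.1b). For the lower bound, let $K_d$ be the modulus for $d$ blocks. Taking tensor products of functions $h$ gives
$$K_{d+d'}(\delta\delta')\ge K_d(\delta)K_{d'}(\delta').$$
By Fekete's lemma, for $y\ge0$,
$$k(y):=\lim_d\frac1d\log K_d(e^{-dy})=\sup_d\frac1d\log K_d(e^{-dy}).$$
The same inequality makes $k$ midpoint concave. Moreover $k(0)=0$, $k$ is nonincreasing, and $k(y)+y$ is nondecreasing. So $k$ is concave with slopes in $[-1,0]$. By Theorem (3.1a), the limit we seek is $k(R/2)$.

Let $-s$ be a supergradient of $k$ at $R/2$, and put $c=k(R/2)+sR/2$. Then $k(y)\le c-sy$ for all $y\ge0$. If $s=0$, this gives $k(R/2)\ge k(0)=0$, which is at least the infimum in the theorem.

If $s>0$, then $K_d(\delta)\le e^{dc}\delta^s$ for all $d$ and all $\delta\le1$. Fix $\alpha<s$. Lemma (B.1) with $d=1$ shows that $\Lambda_1(\alpha)$ is finite. With general $d$ and Theorem (2.4), it gives
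$$d\Lambda_1(\alpha)\le dc+\log C_{\alpha,s}.$$
Hence $\Lambda_1(\alpha)\le c$. Letting $\alpha\uparrow s$ shows that the infimum is at most $c-sR/2=k(R/2)$. ∎

### C.2 Proof of Theorem (4.2)

The negative claim is Theorem (4.1) at the constant treatment vector whose level attains $\bar D$.

For the positive claim, put $\epsilon=\|\hat P-P\|$, which we may assume is small. Constants $C$ depend only on $P$. By injectivity, $|\cdot|_0$ and $|\cdot|_1$ are norms on a fixed finite-dimensional space, and they are locally Lipschitz in the design. Passing from $P$ to $\hat P$ therefore changes each of them, and each dual and interpolated norm, by a factor of at most $1+C\epsilon$. It also changes $\Theta_j$ by $O(\epsilon)$. Thus $\hat\Lambda_j(\alpha)\le\Lambda_j(\alpha)+C\epsilon$, uniformly in $\alpha$.

Given a functional $x$, take the least-norm weight that represents it under $\hat P$. Let $Qx$ be the functional that this weight represents under $P$. Then $Q$ is linear and $Q=I+O(\epsilon)$. The norm of the weight also changes by a factor of at most $1+C\epsilon$.

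Run Algorithm (1) under $\hat P$, with the tuning of Theorem (4.1), on a group of $n$ observations. Under $P$, the proof of Theorem (3.1b) applies to the families $Q\hat x_j(\zeta)$, with target $\bigotimes_jQ\hat\Theta_j$. By (4) and telescoping, this target is within $e^{Cd\epsilon}-1$ of $\Theta$ in $\|\cdot\|_0$. Conditionally on $\hat P$, the risk at every $a\in\mathcal A^d$ is therefore at most
$$\eta=e^{1+Cd\epsilon}\,n^{-\alpha/2}\,e^{\alpha d(\bar D+o(1))/2}+e^{Cd\epsilon}-1 .$$

Split the sample into $d^2$ groups of size $n=\lfloor t/d^2\rfloor$. Then $\eta\to0$ in probability. By the inequalities of Markov and Hoeffding, the median of the group estimates errs by more than $4\eta$ with probability at most $e^{-d^2/8}$. A union bound over the $|\mathcal A|^d$ treatments finishes the proof. ∎

### C.3 Proof of Theorem (4.3)

Given $A=1$, the canonical pairs $(X_j,V_j)$ are independent standard bivariate normals with correlations $\rho_j$. Dropping the index $j$, define
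$$\beta(\zeta)=\mu\,\frac{\sinh((1-\zeta/2)\tau)}{\sinh((1-\alpha/2)\tau)},\qquad\gamma(\zeta)=\mu\,\frac{\cosh\tau\,\sinh(\zeta\tau/2)}{\sinh((1-\alpha/2)\tau)} .$$
Then $\beta(\alpha)=\mu$. The addition formula shows that $\beta+\gamma$ is a real multiple of $\cosh(\zeta\tau/2)$. Hence the following boundary relations hold.

- On $\operatorname{Re}\zeta=0$, we have $\gamma=-i\operatorname{Im}\beta$. So $\operatorname{Re}(\beta\gamma)=(\operatorname{Im}\beta)^2=-\gamma^2$.
- On $\operatorname{Re}\zeta=1$, we have $\bar\zeta=2-\zeta$ and thus $\bar\beta=\rho^2\gamma$. So $\beta\gamma=|\beta|^2/\rho^2=\rho^2|\gamma|^2$.

*Upper bound.* Consider the weights
$$\varphi_\zeta=\mathbf 1[A=1]\,p^{\zeta/2-1}\prod_j\exp\Big(\frac{\beta_jV_j}{\rho_j}-\frac{\beta_j^2}{2\rho_j^2}-\frac{\beta_j\gamma_j}2\Big).$$
Given $A=1$, the variable $e^{\beta V/\rho-\beta^2/(2\rho^2)}$ has $L^2$ norm $e^{|\beta|^2/(2\rho^2)}$. Its conditional mean given $X$ is $e^{\beta X-\beta^2/2}$, which has $L^1$ norm $e^{(\operatorname{Im}\beta)^2/2}$.

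By the boundary relations, $L_{\varphi_\zeta}$ is a family of size at most 1. At $\zeta=\alpha$ it equals $e^{-\Lambda^*}\Theta$, where
$$\Lambda^*=\frac\alpha2\log\frac1p+\frac12\sum_j\mu_j\gamma_j(\alpha).$$
Hence $\Lambda(\alpha)\le\Lambda^*$.

*Lower bound.* Consider
$$g_\zeta=\mathbf 1[A=1]\,p^{-\zeta/2}\prod_j\exp\Big(\rho_j\gamma_jV_j-\frac{\rho_j^2\gamma_j^2}2-\frac{\beta_j\gamma_j}2\Big).$$
On the line $\operatorname{Re}\zeta=1$, it has $L^2$ norm 1. On the line $\operatorname{Re}\zeta=0$, it equals $Th_\zeta$ for
$$h_\zeta=p^{-\zeta/2}\prod_je^{\gamma_jX_j-\gamma_j^2/2-\beta_j\gamma_j/2},$$
and $|h_\zeta|\equiv1$ there. Averaging $g_{\zeta+iy}$ over $y\in[0,\epsilon]$ makes it continuous into $\mathcal E_0^*$ on that line, and gives a dual family of size at most 1.

Apply (F3) and let $\epsilon\to0$. A Gaussian integral gives
$$\|\Theta\|_\alpha\ge\langle g_\alpha,\Theta\rangle=e^{\Lambda^*}\,\mathbb E[g_\alpha\varphi_\alpha]=e^{\Lambda^*}.$$

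Both families are bounded on the strip. For $\tau>0$, this holds because $\beta$ and $\gamma$ are bounded. For $\tau=0$, they are affine with $\operatorname{Im}\gamma=-\operatorname{Im}\beta$, and the terms quadratic in $\operatorname{Im}\zeta$ cancel in the log norms.

This proves the formula for $\Lambda$, and the formula for $D$ follows. Finally, the ratio of the $j$th term of $2\Lambda(\alpha)/\alpha$ to the $j$th term of $D$ is
$$\frac{\sinh(\alpha\tau_j/2)}{\alpha\tau_j/2}\cdot\frac{\sinh\tau_j}{\sinh((1-\alpha/2)\tau_j)} .$$
It tends to 1 uniformly when $\alpha(1+\tau_j)\to0$. So Lemma (C.1) applies. ∎

### C.4 Proof of Theorem (4.4)

*(i)* Put $\Xi=\prod_j\varphi_0(V_j)$. By the von Bahr–Esseen inequality, the error of $t^{-1}\sum_i\Xi_iY_i$ has $r$th moment $O(t^{1-r}(\mathbb E|\varphi_0|^r)^d)$ for $1<r\le2$. This gives consistency when $R>D_{\rm br}$.

Now let $Y$ be an independent fair sign. The true outcome bridge is then 0, and the DR estimator is $t^{-1}\sum_i\Xi_iY_i$. By Khintchine's inequality, its risk is at least $\varsigma/\sqrt2$, where $\varsigma=t^{-1}\mathbb E(\sum_i\Xi_i^2)^{1/2}$. Symmetry and Jensen's inequality give
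$$\varsigma=\mathbb E\frac{\Xi_1^2}{(\sum_i\Xi_i^2)^{1/2}}\ge\mathbb E\frac{\Xi^2}{|\Xi|+t\varsigma}.$$
Therefore
$$\varsigma\ge\min\{1,G/2\},\qquad G=\mathbb E\min\{|\Xi|,\Xi^2/t\}.\tag{8}$$
It suffices to show that $\liminf G\ge1$ when $R<D_{\rm br}$. Note that $\mathbb E\varphi_0=\Theta(1)=1$.

If $\varphi_0\ge0$, then $D_{\rm br}=\mathbb E\varphi_0\log\varphi_0$ by convexity. The law of large numbers under the tilted law $\varphi_0\,dP$ gives $G\ge\mathbb E[\Xi\,\mathbf 1[\Xi\ge t]]\to1$.

If $\varphi_0$ takes a negative value, the method of types and the minimax theorem give
$$\begin{aligned}\lim\frac1d\log G&=\max_{P'}\min_{1\le r\le2}\big\{r\,\mathbb E_{P'}\log|\varphi_0|-(r-1)R-\mathrm{KL}(P'\|P)\big\}\\&=\min_{1\le r\le2}\big\{\log\mathbb E|\varphi_0|^r-(r-1)R\big\}.\end{aligned}$$
This is positive, because $\mathbb E|\varphi_0|>1$ and $R<D_{\rm br}$.

*(ii), when $\varphi_0$ takes a negative value.* Since $\mathbb E|\varphi_0|>1$, the infimum defining $D_{\rm br}$ is attained at some $r\in(1,2]$. Put $\alpha'=2(1-1/r)$. By (F2), $\|L_\varphi\|_{\alpha'}\le\|\varphi\|_{L^r}$ for every $\varphi$. Also $\log\|\varphi_0\|_{L^r}=\alpha'D_{\rm br}/2$.

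Let $u=\mathbf 1[A=a]/p(a)$, which equals $\mathbb E[\varphi_0\mid A]$. As $w\to0$ in $\mathbb C$,
$$\log\|\Theta+wL_u\|_0\le\log\mathbb E|1+wu|=\operatorname{Re}w+o(|w|),$$
$$\log\|\Theta+wL_u\|_{\alpha'}\le\log\|\varphi_0+wu\|_{L^r}=\alpha'D_{\rm br}/2+c_1\operatorname{Re}w+o(|w|).$$
Here Hölder's inequality and the strict form of Jensen's inequality give
$$c_1=\frac{\mathbb E[u|\varphi_0|^{r-1}\operatorname{sgn}\varphi_0]}{\mathbb E|\varphi_0|^r}\le\frac{\|u\|_{L^r}}{\|\varphi_0\|_{L^r}}<1 .$$

Apply Lemma (A.1) at $\alpha=\alpha'/2$ to $\Theta+\epsilon f(\zeta)L_u$, where $f(\zeta)=(\zeta-\alpha)/(\zeta+1)$. On the line $\operatorname{Re}\zeta=\alpha'$ we have $\operatorname{Re}f>0$, so its $\omega$-integral $J$ over that line is positive. Since $f(\alpha)=0$, its integral over the other line is $-J$. Each line has mass $1/2$, so
$$\Lambda_1(\alpha)\le\alpha D_{\rm br}/2-\epsilon(1-c_1)J+o(\epsilon).$$
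For small $\epsilon$, this gives $D_1\le2\Lambda_1(\alpha)/\alpha<D_{\rm br}$.

*(ii), when $\varphi_0\ge0$.* Put $r=1/(1-\alpha/2)$ and $\varphi_\zeta=\varphi_0^{r(1-\zeta/2)}$, taken to be 0 where $\varphi_0=0$. Then $\varphi_\alpha=\varphi_0$ and $\|\varphi_{1+iy}\|_{L^2}^2=\mathbb E\varphi_0^r$. On the other line,
$$\|L_{\varphi_{iy}}\|_0\le\mathbb E\big|\mathbb E[\varphi_{iy}\mid S]\big|=:q_r(y)\,\mathbb E\varphi_0^r,\qquad q_r\le1 .$$
Lemma (A.1) with $\alpha'=1$ gives
$$\frac{2\Lambda_1(\alpha)}\alpha\le\frac{\log\mathbb E\varphi_0^r}{r-1}+\frac2\alpha\int\log q_r(y)\,\omega_0(y)\,dy .$$

The first term tends to $D_{\rm br}$ as $\alpha\to0$. The two distinct values of $\varphi_0$ acquire different phases, so $q_1(y)<1$ for small $y\ne0$. By continuity, $q_r\le c<1$ on some compact interval for all $r$ near 1. On that interval $\omega_0\ge c'\alpha$ for some $c'>0$. The second term therefore stays below a negative constant, and $D_1<D_{\rm br}$. ∎

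### C.5 Proof of Theorem (4.5)

Put $\epsilon=1/(\sigma\sqrt d)$, $\bar a(u)=\mathbb E[A\mid U=u]$ and $\Delta=A-\bar a(U)$. In the space $\ell^2(\mathbb N)^{\otimes d}$, define
$$\mathrm{Exp}(\xi)=\bigotimes_j\big(\xi_j^n/\sqrt{n!}\big)_{n\ge0}.$$
Let $\Pi_n$ project onto total degree $n$, so that $\langle\Pi_n\mathrm{Exp}(\xi),\mathrm{Exp}(\xi')\rangle=(\xi\cdot\xi')^n/n!$. For each $u$, the rule
$$J_u\phi(a')=e^{-\|\xi\|^2/2}\mathrm{Exp}(\xi),\qquad\xi=\epsilon(a'-\bar a(u)),$$
preserves inner products and extends to a unitary map from $H$.

Put $\xi_*=\epsilon(a-\bar a(U))$. By independence of the blocks, $\|\xi_*\|^2\to\nu$ in probability. Hence
$$\|\Pi_{>\ell}J_U\phi(a)\|\to\varrho:=\sqrt{P(\mathrm{Poisson}(\nu)>\ell)}\quad\text{in probability}.$$

*Lower bound.* Let
$$h(u)=\frac{J_u^{-1}\Pi_{>\ell}J_u\phi(a)}{\max\{\varrho,\|\Pi_{>\ell}J_u\phi(a)\|\}} .$$
Then $|h|_0\le1$ and $\Theta(h)\to\varrho$. The Taylor remainder of the exponential gives $|h(U,A)|\le C|\epsilon\,\xi_*\cdot\Delta|^{\ell+1}$.

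The quantity $\epsilon\,\xi_*\cdot\Delta$ is a sum of $d$ independent centered terms, each $O(1/d)$. So $\mathbb E\,h(U,A)^2=O(d^{-\ell-1})=o(1/t)$. Now (7) gives $\liminf\mathcal R_t\ge\varrho$. The argument is unchanged if $U$ is revealed.

*Upper bound.* We first find uniformly bounded functions $\eta_j(Z_j,A_j)$ with
$$\mathbb E[\eta_j\mid U_j]=0,\qquad\mathbb E[\eta_j\Delta_j\mid U_j]=a_j-\bar a_j(U_j),\qquad\mathbb E[\eta_j\Delta_j^2\mid U_j]=0 .$$
They exist if the linear map from bounded functions $\eta$ to these finitely many moments is onto. Suppose it is not. Then some nonzero array $(c_{u,k})$ satisfies $\mathbb E[\sum_{k\le2}c_{U_j,k}\Delta_j^k\mid Z_j,A_j]=0$. Completeness makes the sum vanish almost surely, and three support points then force $c=0$, a contradiction.

Let $v_j=\operatorname{Var}(A_j\mid U_j)$. For complex $z$ with $|z|=1$, define two vectors in $\ell^2(\mathbb N)$:
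$$G_j=\mathbb E\big[(1+z\eta_j)e^{-\epsilon^2\Delta_j^2/2}\,\mathrm{Exp}(\epsilon\Delta_j)\mid U_j\big],\qquad G_j'=e^{-\epsilon^2v_j/2}\,\mathrm{Exp}(z\xi_{*j}).$$
In both vectors, coordinate 0 is $1-\epsilon^2v_j/2+O(\epsilon^4)$, coordinate 1 is $z\xi_{*j}+O(\epsilon^3)$, and the remaining coordinates have norm $O(\epsilon^2)$. All Hermitian inner products among them therefore equal $1-\epsilon^2v_j+\xi_{*j}^2+O(\epsilon^4)$. Multiplying over $j$ gives
$$\Big\|\bigotimes_jG_j-\bigotimes_jG_j'\Big\|^2=O(1/d),$$
uniformly in $U$ and $z$.

Let $e_n(\eta)$ be the $n$th elementary symmetric polynomial in $\eta_1,\dots,\eta_d$. Extracting the coefficient of $z^n$ by Cauchy's formula gives
$$J_U\,\mathbb E[e_n(\eta)\phi(A)\mid U]=e^{-\epsilon^2\sum_jv_j/2}\,\Pi_n\mathrm{Exp}(\xi_*)+O(d^{-1/2}).$$
The scalar factor tends in probability to $c_0=e^{-\mathbb Ev_1/(2\sigma^2)}$. Take
$$\varphi=c_0^{-1}e^{-\nu/2}\sum_{n\le\ell}e_n(\eta).$$
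Since $(Z,A)\perp W\mid U$, bounded convergence gives
$$\|\Theta-L_\varphi\|_0\le\mathbb E\big\|\phi(a)-\mathbb E[\varphi\,\phi(A)\mid U]\big\|\to\varrho .$$
The $\eta_j$ are independent and centered, so $\mathbb E\varphi^2=O(d^\ell)=o(t)$. Now (6) gives $\limsup\mathcal R_t\le\varrho$. ∎

### C.6 The example of Section (5)

In each coordinate, the canonical variables of $(U,W)$ are $\sqrt{\kappa_W}\,W$ and $(U-\kappa_WW)/\sqrt{1-\kappa_W}$. Their shifts are $\sqrt{\kappa_W}\,\mu_j$ and $\sqrt{1-\kappa_W}\,\mu_j$. The first has $\rho=1$, and the second has
$$\rho^{-2}=1+\frac{\sigma_Z^2}{1-\kappa_W}=\frac{1-\kappa_Z\kappa_W}{\kappa_Z(1-\kappa_W)}.$$
Theorem (4.3) gives (2). With $U$ observed, all $\rho_j$ equal 1 and the threshold is $D_0$.

The same threshold governs $\theta_{\rm ATE}(1)=p\,\mathbb E[Y\mid A=1]+(1-p)\theta$, because the first term is estimable at rate $t^{-1/2}$.

The lower bound persists if an outcome bridge is required to exist. By Fejér approximation, real trigonometric polynomials in $(U,W)$ that are bounded by 1 suffice in the definition of $K$. Each of them has a bounded outcome bridge.

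Finally, the exact treatment bridge is
$$\Xi=p^{-1}\mathbf 1[A=1]\exp(\mu\cdot Z-D_0/\kappa_Z).$$
Under the tilted law $\Xi\,dP$, the variable $\log(p\Xi)$ is normal with mean $D_0/\kappa_Z$ and variance $2D_0/\kappa_Z$. If $\log t\le(1-\epsilon)D_0/\kappa_Z$, then $\mathbb E[\Xi\,\mathbf 1[\Xi\ge t]]\to1$. By (8), the DR estimator with both true bridges then has worst-case risk at least $1/3$ for large $D_0$. If $\log t\ge(1+\epsilon)D_0/\kappa_Z$, the von Bahr–Esseen inequality with $r$ close to 1 shows that weighting by $\Xi$ is consistent. ∎
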